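# One private p-value for all significance levels, and a nearly most powerful test of independence for tables of fixed size

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A differentially private test is often designed for one significance level, whereas analysts want a p-value that they can compare with any level. Running one test per level divides the privacy budget. Adding noise to a single statistic avoids this, but may lose much of the power that a test designed for each level would have.

**Results:** We prove that any nested family of $\epsilon$-differentially private tests can be replaced by one valid p-value with the *same* $\epsilon$. The construction uses the tests' rejection probabilities. On every database and for every $\alpha$, the p-value is at most $100\cosh^2(\epsilon/2)\,\alpha$ with at least the probability that the level-$\alpha$ test rejects. The best factor valid for all problems is $\exp(\Theta(1+\epsilon))$. Under 1-Gaussian differential privacy no constant suffices, and the worst-case factor is $\exp(\Theta(\sqrt{\log(1/\alpha)}))$. For $I\times J$ tables with multinomial rows and public row totals, we obtain one p-value that competes with every $\epsilon$-private test of independence at every alternative. If that test has errors $\alpha$ and $\beta$, ours has Type II error at most $(1+\eta)\beta$ at level $G\alpha$. For fixed $I,J,\eta$ and bounded $\epsilon$, the factor $G$ is polylogarithmic in $1/(\alpha\beta)$ and independent of the sample size.

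**Conclusions:** Under pure differential privacy with bounded $\epsilon$, serving all levels of a nested family costs a constant factor in the level and no additional privacy budget. The constants are not optimized and are informative mainly at small significance levels.

**Keywords:** Differential privacy, p-value, Test of independence, Most powerful test

## Introduction

Genome-wide association studies report their findings as p-values of tests on contingency tables. Published statistics can expose participants [1, 2], so many authors have designed tests that satisfy differential privacy [3].

Sei and Ohsuga [4] identified a difficulty with such tests. The accurate unit circle mechanism [5] outputs a decision at one prescribed level. Serving $k$ levels requires $k$ runs, which raises the privacy parameter to $k\epsilon$. Their own method, RandChiDist, adds Laplace noise to the $\chi^2$ value and therefore gives a p-value from a single run. However, it ties every level to the same noisy statistic, and it can be far from most powerful.

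Without privacy, this conflict does not arise. For nested rejection regions, one reports the smallest level at which the data are rejected. With privacy, this recipe fails. If two tests reject with probabilities $\varphi_1\ge\varphi_2$, the reported level lies between their levels with probability $\varphi_1-\varphi_2$. This difference may vanish on one database and be positive on its neighbor, which no finite $\epsilon$ allows.

This paper answers two questions.

First, how much must be lost when all levels are served by one release? We show that, for nested tests of any null hypothesis, it suffices to multiply the level by $100\cosh^2(\epsilon/2)$. Neither $\epsilon$ nor the probability of failing to reject increases, even with infinitely many levels (Theorem 2). Consequently, one private statistic traces the whole optimal power curve of any testing problem with finitely many record values, up to a similar factor in the level (Corollary 1). Some factor is necessary, and under Gaussian differential privacy it must grow as $\alpha\to0$ (Theorems 4 and 5).

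Second, how powerful can a private test of independence be? For tables of fixed size, we construct one p-value that controls Type I errors at every sample size and nearly matches every private test. This includes tests designed with knowledge of the level and the true alternative (Theorem 3). We deduce the exact leading constant of the required sample size as $\alpha\to0$ (Corollary 2).

The "Preliminaries" section fixes notation, and "Related work" reviews earlier results. "Proposed method" contains the constructions and their proofs. "Evaluation" gives lower bounds and a comparison with RandChiDist. Limitations appear in "Discussion", followed by the "Conclusion".

## Preliminaries

### Hypothesis tests and p-values

A database $x$ consists of $n$ records. A null hypothesis $H_0$ is any nonempty set of distributions of $x$. A *test* is a function $\varphi(x)\in[0,1]$, the probability of rejecting $H_0$. It has *level* $\alpha$ if $\mathbb E_P\varphi\le\alpha$ for all $P\in H_0$.

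A *p-value* is a randomized output $p\in[0,1]$ with $\Pr_P(p\le t)\le t$ for all $t\ge 0$ and $P\in H_0$. We write $\Pr_x$ for probability over the mechanism when the database is $x$.

**Definition 1 (Domination).** A *nested family* consists of level-$\alpha$ tests $\varphi_\alpha$, for $\alpha$ in some subset of $(0,1)$, with $\varphi_\alpha\le\varphi_{\alpha'}$ whenever $\alpha\le\alpha'$. A p-value *dominates* the family with factor $g$, which may depend on $\alpha$, if

$$\Pr\nolimits_x(p\le g\alpha)\ge\varphi_\alpha(x)\qquad\text{for all }x\text{ and }\alpha.$$

Domination holds database by database, so it preserves power against every alternative.

### Test of independence

Consider $I\times J$ tables with $I,J\ge2$. As in [4], the row totals $m_i\ge1$ are public, and changing a record moves one count within its row. The number of changes between tables $y$ and $z$ is $d(y,z)=\frac12\|y-z\|_1$.

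Under a *model* $Q=(q_1,\dots,q_I)$, records are independent and those in row $i$ have distribution $q_i$. The null hypothesis is $q_1=\dots=q_I$. Averaging a test over the orderings within rows preserves its privacy and error probabilities, so we treat tests as functions of the table.

Put $r=I(J-1)$ and $\lambda_{ij}=m_iq_{ij}$, and define

$$D(z,Q)=\sum_{i,j}\Big(z_{ij}\log\frac{z_{ij}}{\lambda_{ij}}-z_{ij}+\lambda_{ij}\Big),\qquad D_0(z)=\min_{P\in H_0}D(z,P).$$

Thus $2D_0$ is the usual likelihood ratio statistic. The inequality $\log u\le u-1$, applied to $u=\sqrt{\lambda_{ij}/z_{ij}}$, gives

$$\big(\sqrt{z_{ij}}-\sqrt{\lambda_{ij}}\big)^2\le D(z,Q)\quad\text{for every cell.}\tag{1}$$

**Theorem 1 (Agrawal [6]).** *If $\hat q$ is the empirical distribution of $m$ independent draws from a distribution $q$ on $J$ categories, then $\mathbb E\exp(tm\,\mathrm{KL}(\hat q\|q))\le(1-t)^{-(J-1)}$ for $0\le t<1$.*

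Multiplying over rows, the observed table $O$ satisfies

$$\mathbb E_Q\,e^{tD(O,Q)}\le(1-t)^{-r}.\tag{2}$$

### Privacy model

Databases are *neighbors* if they differ in one record. Let $\Phi$ be the standard normal distribution function.

**Definition 2 (Differential privacy [3, 7]).** A mechanism is *$\epsilon$-private* if $\Pr_x(A)\le e^\epsilon\Pr_{x'}(A)$ for all neighbors $x,x'$ and output events $A$. It satisfies *$\mu$-Gaussian differential privacy* ($\mu$-GDP) if instead $\Phi^{-1}(\Pr_x(A))\le\Phi^{-1}(\Pr_{x'}(A))+\mu$.

A test is private if its decision is. The pointwise supremum of countably many $\epsilon$-private tests is $\epsilon$-private, because the ratio bound passes to both $\sup\varphi$ and $\inf(1-\varphi)$.

Let $F$ be the standard Laplace distribution function: $F(u)=e^u/2$ for $u\le0$ and $F(u)=1-e^{-u}/2$ for $u\ge0$. If $S$ has *sensitivity* $\epsilon$, meaning that it changes by at most $\epsilon$ between neighbors, then $F(S)$ is an $\epsilon$-private test [3].

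## Related work

Private $\chi^2$ tests perturb the statistic [4, 8, 9], the cells [10, 11], or a distance to the rejection boundary [5, 12]. Other work gives optimal or nearly optimal minimax rates for two-sample and independence testing, in several cases with exact permutation calibration [13–15]. Those guarantees concern worst-case alternatives and lose at least constant factors in the sample size.

The closest results are due to Awan and coauthors. Awan and Slavković [16] found private p-values that are most powerful at all levels for one-sided binomial hypotheses. This parallels the universal optimality of the geometric mechanism for a single count [17], which fails for histograms [18]. Awan and Vadhan [19] showed that any *one* private test yields a p-value at no extra privacy cost. For a simple null, it preserves the power at that test's own level. They also showed that, in general, no uniformly most powerful unbiased private test exists for comparing two proportions. Our Lemma 1 is a Laplace version of their representation of private tests. The new point of Theorem 2 is that a different test may be used at every level.

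General selection tools handle unordered candidates, but pay in the privacy parameter or in an accuracy loss that grows with the number of candidates [20–22]. In particular, normalizing the weights of the exponential mechanism can double $\epsilon$. Lemma 2 avoids this loss. Its weights resemble those of the inverse sensitivity mechanism [23], and our discounted maximum over levels resembles smooth sensitivity [24].

For two simple hypotheses, Canonne et al. [25] determined the private sample complexity up to constants, and Jacobsen et al. [26] determined the optimal rate of private e-values. Chen et al. [27] gave nearly optimal GDP tests for simple and monotone likelihood ratio hypotheses. The combination of relative entropy and total variation in Corollary 2 is of a kind already known in private testing and bandits [26, 28].

Theorem 3 is a private, finite-sample counterpart of Hoeffding's theorem on multinomial likelihood ratio tests [29]. Its statistic is a Lipschitz extension, a standard device in differential privacy [30].

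### Adversarial model

A trusted server holds the database and publishes one p-value. The attacker may know all records but one. Distributional assumptions enter only the error probabilities, and never the privacy guarantee.

## Proposed method

### Overview

We retain one test for each level $10^{-k}$ and write it as a threshold on a score of sensitivity $\epsilon$. We then force consecutive scores apart. This costs only a constant factor in the level, because the more stringent tests seldom reject under $H_0$.

The separated scores define a weight for each possible output. We normalize by softly capping the largest weights instead of dividing by their sum. The separation ensures that the logarithm of the cap also has sensitivity $\epsilon$.

**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $\kappa$ | $\cosh^2(\epsilon/2)$, which is below $1.28$ for $\epsilon\le1$ |
| $F,\ \Phi$ | Laplace and normal distribution functions |
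| $H$ | Map from rejection probabilities to scores (Lemma 1) |
| $r$ | $I(J-1)$ |
| $D_0$ | Half the likelihood ratio statistic |

### Merging tests into one p-value

**Algorithm 1**

**Input:** Privacy parameter $\epsilon$, database $x$, and $\epsilon$-private tests $\varphi_1\ge\varphi_2\ge\cdots$ of levels $10^{-1},10^{-2},\dots$

**Output:** A p-value

1. Set $S_k=H(\varphi_k(x))$.
2. Set $s_0=+\infty$ and $s_k=\log\frac52+\sup_{j\ge k}\{S_j+(j-k)\log5\}$ for $k\ge1$.
3. Set $w_k=\exp(\min\{s_k,-s_{k+1}\})$ for $k\ge0$.
4. Find $\tau>0$ for which the numbers $\pi_k=w_k\tau/(w_k+\tau)$ sum to one.
5. Draw $K$ with $\Pr(K=k)=\pi_k$, and return $\min\{1,10\kappa\cdot10^{-K}\}$.

**Theorem 2.** *For every $\epsilon>0$ and every null hypothesis, each nested family of $\epsilon$-private tests is dominated by an $\epsilon$-private p-value with factor $100\kappa$.*

*Proof.* Let $\varphi_k$ be the supremum of the tests with $\alpha\le10^{-k}$, or zero if there are none. As a monotone limit, it is $\epsilon$-private and has level $10^{-k}$. Run Algorithm 1 and apply Proposition 1 below with $b=1$.

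The output is $\epsilon$-private because $K$ is. For $0<t<1$, the event $\{p\le t\}$ equals $\{K\ge k\}$, where $k$ is the least integer with $10\kappa\cdot10^{-k}\le t$. Its null probability is therefore at most $t$.

If $10^{-k-1}<\alpha\le10^{-k}$ with $k\ge1$, then

$$\Pr\nolimits_x(p\le100\kappa\alpha)\ge\Pr\nolimits_x(K\ge k)\ge\varphi_k(x)\ge\varphi_\alpha(x).$$

If $\alpha>1/10$, then $100\kappa\alpha>1$ and domination is immediate. □

The next consequence does not require optimal tests to be nested.

**Corollary 1.** *Suppose records take finitely many values. For any null hypothesis and any set $H_1$ of alternatives, let $\beta^*(\alpha)$ be the minimum of $\sup_{Q\in H_1}\mathbb E_Q(1-\varphi)$ over $\epsilon$-private level-$\alpha$ tests. There is one $\epsilon$-private p-value such that*

$$\sup_{Q\in H_1}\Pr\nolimits_Q(p>112\kappa\alpha)\le\beta^*(\alpha)\qquad\text{for every }\alpha\in(0,1).$$

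*Proof.* By compactness, an optimal test exists at each level $10^{-j}$. Let $\varphi_k$ be the supremum of these tests over $j\ge k$. It has level $\frac{10}9 10^{-k}$. Apply Proposition 1 with $b=10/9$ and release $\min\{1,10\kappa b\,10^{-K}\}$. The preceding proof applies, since $100b<112$ and $\beta^*$ is nonincreasing. □

The proposition used above and its two lemmas follow.

**Proposition 1.** *Let $\varphi_1\ge\varphi_2\ge\cdots$ be $\epsilon$-private tests of levels $b\,10^{-k}$, where $1\le b<10$. Then the index $K$ of Algorithm 1 is $\epsilon$-private, and for all $k\ge1$, $x$ and $P\in H_0$,*

$$\Pr\nolimits_x(K\ge k)\ge\varphi_k(x),\qquad \Pr\nolimits_P(K\ge k)\le10\kappa b\,10^{-k}.$$

*Proof.* By privacy, each $\varphi_k$ is either identically zero or everywhere in $(0,1)$. In the first case put $S_k=-\infty$. If all the tests vanish, take $K=0$.

Privacy also gives $\varphi_k(x)\le e^{\epsilon n}b\,10^{-k}$, so the suprema in Step 2 are less than $+\infty$. By Lemma 1, every finite $s_k$ has sensitivity $\epsilon$. By construction, $s_{k+1}\le s_k-\log5$. Lemma 2(a) now gives privacy, and Lemma 2(c) gives

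$$\Pr\nolimits_x(K\ge k)\ge F(S_k)\ge\varphi_k(x).$$

Since $F(u+v)\le e^vF(u)$ for $v\ge0$, Lemma 1 yields $\min\{1,e^{S_j}\}\le2F(S_j)\le2\kappa\varphi_j$. Lemma 2(b) and nestedness then give

$$\pi_j\le5\kappa\sup_{l\ge0}5^l\varphi_{j+l}\le5\kappa\Big(\varphi_j+\sum_{l\ge1}(5^l-5^{l-1})\varphi_{j+l}\Big).$$

Hence $\mathbb E_P\pi_j\le5\kappa b\,10^{-j}(1+\frac45)=9\kappa b\,10^{-j}$. Summing over $j\ge k$ completes the proof. □

**Lemma 1.** *There is a nondecreasing function $H:(0,1)\to\mathbb R$ with $F^{-1}\le H\le F^{-1}+\log\kappa$ such that $H(\varphi)$ has sensitivity $\epsilon$ for every $\epsilon$-private test $\varphi$ with values in $(0,1)$.*

*Proof.* Put $E=e^\epsilon$ and $N(u)=\min\{Eu,\,1-(1-u)/E\}$. Privacy says that $\varphi(x')\le N(\varphi(x))$ for neighbors. With $N^k$ denoting the $k$th iterate, define

$$H(u)=\sup_{k\ge0}\{F^{-1}(N^k(u))-k\epsilon\}.$$

Then $H$ is nondecreasing, $H\ge F^{-1}$, and $H(N(u))\le H(u)+\epsilon$. Only the upper bound remains.

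The sequence $N^k(u)$ increases. A step that stays on one side of $1/2$ raises $F^{-1}$ by at most $\epsilon$. At most one step $v\mapsto v'$ has $v<1/2<v'$, and it raises $F^{-1}$ by $-\log(4v(1-v'))$.

If $v\ge1/(1+E)$, then $v(1-v')=v(1-v)/E$. Otherwise $v'=Ev<E/(1+E)$ and $v(1-v')=v'(1-v')/E$. In both cases $v(1-v')\ge(1+E)^{-2}$. The increase is therefore at most $\log((1+E)^2/4)=\epsilon+\log\kappa$. □

**Lemma 2.** *Let $s_0=+\infty$, let $s_1$ be finite, and let $s_{k+1}\le s_k-\log5$, with the value $-\infty$ allowed. Steps 3 and 4 of Algorithm 1 define a unique distribution $\pi$ with the following properties.*

*(a) If two such sequences are finite at the same indices and differ there by at most $\epsilon$, their probabilities $\pi_k$ differ by a factor of at most $e^\epsilon$.*

*(b) $\pi_k\le\min\{1,e^{s_k}\}$.*

*(c) $\sum_{j\ge k}\pi_j\ge F(s_k-\log\frac52)$ for $k\ge1$.*

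*Proof.* Let $m$ be the last index with $s_m\ge0$. Then $w_m\ge1$, while

$$w_k=e^{s_k}\quad(k>m),\qquad w_k=e^{-s_{k+1}}\quad(k<m).$$

On each side of $m$, the weights start at a value at most 1 and fall by a factor of at least 5 per step. Moreover, $w_{m'}=1/w_m$ for some $m'\in\{m-1,m+1\}$, according to which term attains the minimum defining $w_m$.

Put $u_k=w_k/\tau$ and $t_k=u_k/(1+u_k)$, so that $\pi_k=\tau t_k$. The sum $\sum\pi_k$ is continuous and strictly increasing in $\tau$. At $\tau=1$ we have $\pi_m+\pi_{m'}=1$. At $\tau=1/4$ we have $\sum t_k\le1+2(\frac45+\frac49+\frac15)<4$. Thus Step 4 has a unique solution, and $1/4<\tau\le1$.

*Part (a).* Interpolate linearly between the two sequences over $[0,1]$, which preserves the gaps. The interval splits into finitely many pieces on which $m$ and $m'$ are constant and every finite $\log w_k$ is affine, with slope at most $\epsilon$ in absolute value. The solution $\tau$ is continuous, and it is differentiable inside each piece by the implicit function theorem. Differentiating the geometrically convergent series $\sum\pi_k=1$ gives

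$$(\log\tau)'\sum_kt_k^2=-\sum_kt_k(1-t_k)(\log w_k)'.$$

The slopes of $\log w_m$ and $\log w_{m'}$ are opposite. Also $u_m\ge u_{m'}\ge1/u_m$, because $\tau\le1$. Since $t_k(1-t_k)$ decreases with $|\log u_k|$, the coefficient at $m'$ is at least the coefficient at $m$. Therefore

$$|(\log\tau)'|\sum_kt_k^2\le\epsilon\Big(\sum_{k\ne m}t_k(1-t_k)-t_m(1-t_m)\Big).$$

It follows that $|(\log\tau)'|\le\epsilon$, provided that

$$\sum_{k\ne m}t_k(1-2t_k)\le t_m.\tag{3}$$

To prove (3), write its summands as $f(u_k)$, where $f(u)=u(1-u)/(1+u)^2$. This function is negative for $u>1$, increases on $[0,1/3]$ to $1/8$, decreases on $[1/3,1]$, and satisfies $f(u)\le u$.

On either side of $m$, let $u$ be the first $u_k$ that is at most 1, if there is one. That side contributes at most $f(u)+f(u/5)+u/20$. This is at most

$$\tfrac18+\tfrac{26}{289}+\tfrac1{30}<\tfrac14\quad\text{if }u\le\tfrac23,\qquad \tfrac2{25}+\tfrac19+\tfrac1{20}<\tfrac14\quad\text{if }u\ge\tfrac23.$$

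Since $t_m\ge1/2$, inequality (3) holds. Thus both $w_k$ and $\tau$ change by a factor of at most $e^\epsilon$, and so does $\pi_k=(w_k^{-1}+\tau^{-1})^{-1}$.

*Part (b).* This follows from $\pi_k\le w_k\le e^{s_k}$.

*Part (c).* Put $v=e^{s_k}$. The required lower bound is $v/5$ if $v\le5/2$, and $1-5/(4v)$ otherwise. If $v<1$, then $w_k=v$, and $\tau>1/4$ gives $\pi_k\ge v/(4v+1)\ge v/5$. If $v\ge1$, then $k\le m$, and $\tau\le1$ gives

$$\sum_{j<k}\pi_j\le\frac1{1+v}+\frac1{4v}.$$

The right side is at most $5/(4v)$. On $[1,5/2]$ it is also at most $1-v/5$, by convexity and evaluation at the endpoints. □

### Differentially private test of independence

For a real number $a$ and a table $y$, define

$$T_a(y)=\min_{z:\,D_0(z)\le a}\{D_0(z)-a+\epsilon\,d(y,z)\},\qquad\psi_a=F(T_a),\tag{4}$$

where $z$ ranges over tables and an empty minimum is $+\infty$. Proposition 2 below shows that these tests form a nested family. Let $p^*$ be the p-value that Theorem 2 produces from them.

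**Theorem 3.** *For all row totals and all $\epsilon>0$, $p^*$ is an $\epsilon$-private p-value for independence. There is a constant $C$, depending only on $I$ and $J$, such that the following hold for every $\alpha\in(0,1)$ and every $\epsilon$-private level-$\alpha$ test $\varphi$.*

*(a) At every table $y$,*

$$\Pr\nolimits_y(p^*\le G_1\alpha)\ge\varphi(y),\qquad G_1=C\kappa^2\big(\sqrt n\,\log(2/\alpha)\big)^r.$$

*(b) If $\varphi$ has Type II error at most $\beta\in(0,1)$ under a model $Q$, then for every $\eta\in(0,1]$,*

$$\Pr\nolimits_Q(p^*>G_2\alpha)\le(1+\eta)\beta,\qquad G_2=\frac{C\kappa^2}{\eta^{\,r+1}}\Big(\log\frac2{\alpha\beta\eta}\Big)^{3r/2}.$$

The p-value does not depend on $\alpha,\beta,\eta$ or $Q$. The factor $G_2$ does not depend on $n$, and no lower bound on the expected cell counts is needed.

*Proof.* Privacy and validity follow from Proposition 2 and Theorem 2. We may assume that $\varphi$ is not identically zero. Lemma 1 then gives, for all tables $y,z$ and all $u\le0$,

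$$\varphi(z)\le\frac{e^u}{2\kappa}\quad\Longrightarrow\quad\varphi(y)\le F\big(u+\epsilon\,d(y,z)\big).\tag{5}$$

*Part (a).* Let $P\in H_0$ attain $D_0(z)$. By Lemma 3,

$$\varphi(z)\le\alpha/P(z)\le\alpha(3\sqrt n)^re^{D_0(z)}.$$

Define $a$ by $e^{-a}=2\kappa(3\sqrt n)^r\alpha$. Applying (5) with $u=D_0(z)-a$ to every $z$ allowed in (4) gives

$$\varphi\le\psi_a.\tag{6}$$

Proposition 2 completes this part.

*Part (b).* The powers of $n$ above arose from bounding $\varphi$ at a single table. We remove them by averaging over small random shifts of the table. Put

$$\delta=\frac\eta8,\qquad L=2\log\frac{2^r}{\alpha\beta\delta},\qquad\Lambda=\frac{8IJ^2\sqrt L}{\delta},\qquad B=\frac{4e\kappa(3\Lambda)^r}{\delta}.$$

Define $a$ by $e^{-a}=B\alpha$, so that $a\le L$. Let $\lambda$ be the array of expected counts under $Q$, and let $h(\cdot)$ be the random shift in Lemma 4.

Call $y$ *typical* if $D(y,Q)\le L$ and $T_a(y)\le L$. By (2) with $t=1/2$, we have $\Pr_Q(D(O,Q)>L)\le\delta\beta$. If $T_a(y)>L$, then $1-\psi_a(y)\le e^{-L}\le\delta\beta$. Hence atypical tables contribute at most $2\delta\beta$ to $\mathbb E_Q(1-\psi_a)$.

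Fix a typical $y$, and let $z$ attain the minimum in (4). Then $D_0(z)\le a\le L$ and $\epsilon d(y,z)\le2L$. Apply Lemma 4(b) with a null model attaining $D_0(z)$. By Markov's inequality, except with probability $\delta$,

$$\varphi(z+h(z))\le\frac{2(3\Lambda)^re^{D_0(z)}\alpha}{\delta}=\frac{e^{D_0(z)-a-1}}{2\kappa}.$$

Let $W=\frac12\|h(z)-h(\lambda)\|_1$, which is an integer. By (1), every cell satisfies $|\sqrt{z_{ij}}-\sqrt{\lambda_{ij}}|\le\sqrt{d(y,z)}+\sqrt L$. Lemma 4(c) therefore gives

$$\Pr(\epsilon W>1)\le\min\{1,\epsilon\}\,\mathbb EW\le\frac{\delta(\sqrt{2L}+\sqrt L)}{16\sqrt L}\le\delta.$$

By Lemma 4(a), both $y+h(\lambda)$ and $z+h(z)$ are tables. Their distance is at most $d(y,z)+W$. Thus (5) shows that, with probability at least $1-2\delta$,

$$\varphi(y+h(\lambda))\le F\big(D_0(z)-a+\epsilon d(y,z)\big)=\psi_a(y).$$

For each value of $h(\lambda)$, the map $y\mapsto y+h(\lambda)$ is injective. Using Lemma 4(a) again,

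$$\beta\ge\mathbb E\sum_{y\text{ typical}}Q(y+h(\lambda))\big(1-\varphi(y+h(\lambda))\big)\ge e^{-\delta}(1-2\delta)\sum_{y\text{ typical}}Q(y)\big(1-\psi_a(y)\big).$$

Consequently, $\mathbb E_Q(1-\psi_a)\le\beta/(1-3\delta)+2\delta\beta\le(1+\eta)\beta$. Substituting $B$ into Proposition 2 gives the stated $G_2$. □

**Proposition 2.** *For $a>r$, the tests $\psi_a$ form a nested family of $\epsilon$-private tests with levels $\ell(a)=(ea/r)^re^{-a}$. Moreover, for any real $a$ with $e^{-a}=B\alpha$, where $B\ge1$ and $0<\alpha<1$,*

$$\Pr\nolimits_y\Big(p^*\le100\kappa B\big(2e\log(2/\alpha)\big)^r\alpha\Big)\ge\psi_a(y).$$

*Proof.* A finite $T_a$ has sensitivity $\epsilon$, and $T_a$ is nonincreasing in $a$. Taking $z=y$ in (4) when this is allowed gives

$$\psi_a(y)\le\min\{1,e^{D_0(y)-a}\}\le e^{t(D(y,P)-a)}$$

for $P\in H_0$ and $0\le t<1$. Equation (2) with $t=1-r/a$ gives the level $\ell(a)$, which decreases from 1 to 0 on $(r,\infty)$.

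If $a>r$, the last claim follows from Theorem 2 and $a\le\log(1/\alpha)$. If $a\le r$, the threshold for $p^*$ exceeds 1. □

**Lemma 3.** *For every table $z$ and model $P$,*

$$P(z)\ge e^{-D(z,P)}\prod\nolimits^{*}\big(3\sqrt{\max\{1,z_{ij}\}}\big)^{-1},$$

*where the product is over the $r$ cells left after deleting one largest cell from each row.*

*Proof.* We have $P(z)e^{D(z,P)}=\prod_i\big(m_i!\,m_i^{-m_i}\prod_jz_{ij}^{z_{ij}}/z_{ij}!\big)$. Use the bounds $\sqrt{2\pi k}\,(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$. In each row, $\sqrt{m_i}$ is at least the square root of the largest cell. Finally, $\sqrt{2\pi}\,e^{-J}\ge3^{-(J-1)}$ for $J\ge2$. □

**Lemma 4.** *Let $L\ge1$, $0<\delta\le1/2$ and $\Lambda=8IJ^2\sqrt L/\delta$. Let $U_{ijj'}$, for $j<j'$, be independent and uniform on $(0,1)$. For a nonnegative $I\times J$ array $v$, define*

$$h(v)=\sum_i\sum_{j<j'}\Big\lfloor U_{ijj'}\,\frac{\sqrt{\min\{v_{ij},v_{ij'}\}}}{\Lambda}\Big\rfloor(\mathbf e_{ij}-\mathbf e_{ij'}),$$

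*where $\mathbf e_{ij}$ is the unit array of cell $[i,j]$.*

*(a) Suppose $D(y,Q)\le L$, and let $v$ be either $y$ or the array $\lambda$ of expected counts under $Q$. Then $y+h(v)$ is a table and $Q(y+h(v))\ge e^{-\delta}Q(y)$.*

*(b) If $D(z,P)\le L$, then every test satisfies $\mathbb E\varphi(z+h(z))\le2(3\Lambda)^re^{D(z,P)}\mathbb E_P\varphi$.*

*(c) $\mathbb E\,\frac12\|h(v)-h(v')\|_1\le\frac{\delta}{16\sqrt L}\max_{i,j}\big|\sqrt{v_{ij}}-\sqrt{v'_{ij}}\big|$.*

*Proof. Part (a).* The shift has zero row sums. Consider a cell where it is nonzero, and omit the subscripts. Then $\sqrt v\ge\Lambda$ and $|h|\le J\sqrt v/\Lambda$. By (1), both $\sqrt y$ and $\sqrt\lambda$ lie within $\sqrt L\le\sqrt v/4$ of $\sqrt v$. In particular, $|h|\le Jv/\Lambda^2\le y/2$, so the shifted array is a table.

This cell contributes $\lambda^hy!/(y+h)!$ to $Q(y+h)/Q(y)$. That is a product of $|h|$ factors $(\lambda/u)^{\pm1}$, with $u$ between $y$ and $y+h$. For such $u$,

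$$|\sqrt u-\sqrt\lambda|\le\sqrt L+|h|/\sqrt y\le2\sqrt L,\qquad\min\{\sqrt u,\sqrt\lambda\}\ge\sqrt v/2.$$

Hence $|\log(\lambda/u)|\le8\sqrt{L/v}$. The cell changes the log-probability by at most $8J\sqrt L/\Lambda=\delta/(IJ)$. Summing over cells proves the claim.

*Part (b).* In each row, condition on the variables $U_{ijj'}$ that do not involve the cell deleted in Lemma 3. Each other coordinate of $h(z)$ is then a constant plus or minus $\lfloor U\sqrt{z_{ij}}/\Lambda\rfloor$, with its own independent $U$. Therefore, for each possible value $h$,

$$\Pr(h(z)=h)\le\prod\nolimits^*\frac{\Lambda}{\sqrt{\max\{1,z_{ij}\}}}\le(3\Lambda)^re^{D(z,P)}P(z)\le2(3\Lambda)^re^{D(z,P)}P(z+h).$$

The last two steps use Lemma 3 and part (a). Multiply by $\varphi(z+h)$ and sum.

*Part (c).* The function $\sigma\mapsto\mathbb E\lfloor U\sigma\rfloor=\sum_{k\ge1}(1-k/\sigma)_+$ is 1-Lipschitz. Since $\lfloor U\sigma\rfloor$ is monotone in $\sigma$, we get $\mathbb E|\lfloor U\sigma\rfloor-\lfloor U\sigma'\rfloor|\le|\sigma-\sigma'|$. Sum this over the at most $IJ^2/2$ terms of $h$. □

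### Gaussian differential privacy

We use the concavity of $\log\Phi$ and the standard bounds

$$v\le(\log\Phi)'(-v)\le v+1\qquad(v\ge0).\tag{7}$$

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\mu>0$, each nested family of $\mu$-GDP tests is dominated by a $\mu$-GDP p-value with factor $\exp(C\sqrt{\log(2/\alpha)})$.*

*Proof.* Take $M$ and $\sigma$ from Lemma 5, and put $B=\pi M/2$ and $c=2B+2$. Let $\zeta$ be the inverse of $v\mapsto v+(M-1)\arctan v$. Then $|\zeta(t)-t|\le B$ and $\zeta'=\sigma(\zeta)$.

For $k\ge1$, let $\varphi_k$ be the supremum of the tests with $\alpha\le\Phi(-2ck)$. Omit indices at which it vanishes. The score $S_k=\Phi^{-1}(\varphi_k)$ has sensitivity $\mu$ and is at most $\mu n-2ck$. Define

$$s_k=\sup_{j\ge k}\{S_j+c(j-k)\},\qquad V_k=\zeta(s_k+B).$$

Then $s_k\le V_k\le s_k+2B$ and $V_k-V_{k+1}\ge2$. Draw one standard normal $Z$, and let $K$ count the indices with $V_k\ge Z$. Thus $\Pr_x(K\ge k)=\Phi(V_k)\ge\varphi_k(x)$.

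For privacy, interpolate linearly between the sequences $(s_k)$ of two neighbors. The gaps persist, and $|V_k'|\le\mu\sigma(V_k)$. An event concerning $K$ says that $Z$ lies in a union of intervals with endpoints among the $V_k$. If its probability is $\rho\in(0,1)$, Lemma 5 gives $|\rho'|\le\mu\Phi'(\Phi^{-1}(\rho))$. Integration proves that $K$ is $\mu$-GDP.

For $t\ge0$, the map $u\mapsto\Phi(\Phi^{-1}(u)+t)$ is increasing and concave. Jensen's inequality and (7) give, for $P\in H_0$,

$$\Pr\nolimits_P(K\ge k)\le\sum_{i\ge0}\Phi(-2ck-ci+2B)\le2\Phi(-2ck+2B)\le\Phi(c-2ck).$$

We therefore obtain a p-value by releasing $\Phi(c-2cK)$ if $K\ge1$, and 1 otherwise.

If $\Phi(-2c(k+1))<\alpha\le\Phi(-2ck)$ with $k\ge1$, then $K\ge k$ implies $p\le\Phi(\Phi^{-1}(\alpha)+3c)$. By (7), this is at most $\alpha\exp(C\sqrt{\log(2/\alpha)})$. Enlarging $C$ covers $\alpha>\Phi(-2c)$. □

**Lemma 5.** *There is an absolute $M\ge1$ such that $\sigma(v)=(1+v^2)/(M+v^2)$ has the following property. If $A\subset\mathbb R$ is a union of intervals whose endpoints are at least 2 apart, and its standard normal measure is $\Phi(-b)$, then*

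$$\sum_{v\in\partial A}\Phi'(v)\sigma(v)\le\Phi'(b).$$

*Proof.* Taking complements, assume $b\ge0$. The constants below are absolute and do not depend on $M$. Each $v\in\partial A$ adjoins a unit interval in $A$. These intervals are disjoint, so

$$\sum_{v\in\partial A}\big(\Phi(-|v|)-\Phi(-|v|-1)\big)\le\Phi(-b).$$

First let $b$ exceed a sufficiently large constant $b_0$. The inequality forces $|v|\ge b-1$ for every $v\in\partial A$. Mills' estimate $\Phi(-u)=(1+O(u^{-2}))\Phi'(u)/u$ then gives

$$b\sum_v\frac{\Phi'(v)}{|v|}\le(1+O(b^{-2}))\,\Phi'(b).$$

If $u=|v|-b>0$, then

$$\Phi'(v)\frac{u}{|v|}\le\Phi'(b)\frac{ue^{-bu}}b\le\frac{2\Phi'(b)}{b^2}e^{-bu/2}.$$

By separation, these terms sum to $O(b^{-2})\Phi'(b)$. Adding the two estimates gives $\sum_v\Phi'(v)\le(1+C_1/b^2)\Phi'(b)$. Increasing $C_1$ if necessary, the points with $|v|>2b$ contribute at most $C_1\Phi'(b)/b^2$.

The weighted sum is thus at most $(\sigma(2b)+2C_1/b^2)\Phi'(b)$. If $b_0^2\ge4C_1$ and $M\ge16C_1+2$, then

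$$1-\sigma(2b)=\frac{M-1}{M+4b^2}\ge\frac{2C_1}{b^2},$$

as required.

For $b\le b_0$, separation bounds the weighted sum by $M^{-1}\sum_v(1+v^2)\Phi'(v)\le C_2/M$. It suffices to take $M\ge C_2/\Phi'(b_0)$ as well. □

### Complexity analysis

If levels down to $10^{-k}$ are needed, Algorithm 1 evaluates $k$ scores, computes their discounted maxima in one backward pass, and solves one monotone scalar equation. For contingency tables, (4) can be evaluated by enumerating at most $(n+1)^r$ tables, which is polynomial in $n$ for fixed $I$ and $J$. The guarantees assume exact arithmetic.

## Evaluation

The evaluation is analytical.

### Significance results

All the p-values above control Type I errors at every sample size. We now show that the factors in Theorems 2 and 4 have the right order on a logarithmic scale.

**Theorem 5.**

*(a) Any constant that can replace $100\kappa$ in Theorem 2 is at least $\max\{4/3,\ e^{\epsilon/2}/5\}$. Hence the best constant is $\exp(\Theta(1+\epsilon))$.*

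*(b) There are an absolute $c>0$ and nested pairs of 1-GDP tests, with arbitrarily small levels $\alpha_2<\alpha_1$, that no 1-GDP p-value dominates with factor $\exp(c\sqrt{\log(1/\alpha_2)})$.*

*Proof.* In each example, $H_0$ consists of one distribution. We suppose that a private p-value dominates $\varphi_1\ge\varphi_2$ with factor $g$, and we put

$$A_2=\{p\le g\alpha_2\},\qquad A_1=\{g\alpha_2<p\le g\alpha_1\},\qquad A_0=\{p>g\alpha_1\}.$$

*The bound $4/3$.* Let records be bits, let $x$ be their sum, and put $E=e^{\epsilon n}$. For $0<a\le1/(2E)$, the tests $\varphi_1=ae^{\epsilon x}$ and $\varphi_2=ae^{-\epsilon x}$ are at most $1/2$ and are $\epsilon$-private. Let the null give probabilities $E/(1+E)$ and $1/(1+E)$ to $x=0$ and $x=n$. The levels are

$$\alpha_1=\frac{2aE}{1+E},\qquad\alpha_2=\frac{a(E+1/E)}{1+E}.$$

Domination gives $\Pr_0(A_2)\ge a$ and $\Pr_n(A_1\cup A_2)\ge aE$. Privacy gives $E\Pr_0(A_1)\ge\Pr_n(A_1)$. Validity at the two thresholds therefore implies

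$$ga(E+1/E)\ge aE+\Pr\nolimits_n(A_2),\qquad 2gaE\ge2aE+\Pr\nolimits_n(A_1).$$

Adding these gives $g\ge4/(3+E^{-2})$. Now let $n\to\infty$.

*The bound $e^{\epsilon/2}/5$.* We may assume $\delta=e^{-\epsilon/2}<1/2$. Take a single record $x\in\{0,1,2\}$, with null probabilities $(1-\delta,\delta,0)$, and put $\rho=e^\epsilon/(1+e^\epsilon)$. Let $\varphi_k(x)$ equal $\rho$ if $x\ge k$, and $1-\rho$ otherwise. These $\epsilon$-private tests have levels $\alpha_1=2\delta$ and $\alpha_2=\delta^2$.

Domination gives $\Pr_2(A_0\cup A_1)\le1-\rho$, so privacy gives $\Pr_0(A_0)+\Pr_1(A_1)\le\rho$. Validity gives $\Pr_0(A_0)\ge1-4g\delta$ and $\Pr_1(A_2)\le g\delta$. Domination then gives $\Pr_1(A_1)\ge\rho-g\delta$. Together these imply $5g\delta\ge1$.

*Part (b).* Let $z$ be a large multiple of 10, and put $w=z/10$. Take $z+w+1$ bits, and let $x\in[-z,w+1]$ be their sum minus $z$. The tests

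$$\varphi_1=\Phi(\min\{x,2-x\}),\qquad\varphi_2=\Phi(\min\{x-\tfrac14,-x\})$$

are nested and 1-GDP. Let the null put mass $\rho=\Phi(-z)/\Phi(1-w)<1/2$ at $w+1$, and the rest at $-z$. We may take

$$\alpha_1=2\Phi(-z),\qquad\alpha_2=2\rho\,\Phi(-1-w).$$

The second level is valid for large $z$ because

$$\frac{\Phi(-z-1/4)}{\Phi(-z)}=e^{-z/4+O(1)},\qquad\frac{\Phi(-1-w)}{\Phi(1-w)}=e^{-z/5+O(1)}.$$

Suppose $g\le e^{z/20}/2$. Validity and (7) give

$$\Pr\nolimits_{-z}(A_1\cup A_2)\le4g\Phi(-z)\le\Phi(-z+0.1),$$

$$\Pr\nolimits_{w+1}(A_2)\le2g\Phi(-1-w)\le\Phi(-w-0.5).$$

Iterating the GDP inequality yields $\Pr_0(A_1\cup A_2)\le\Phi(0.1)$ and $\Pr_1(A_2)\le\Phi(-0.5)$. By domination,

$$\Pr\nolimits_0(A_1)\le\Phi(0.1)-\Phi(-0.25)<0.14,\qquad\Pr\nolimits_1(A_1)\ge\Phi(1)-\Phi(-0.5)>0.5.$$

The second inequality and 1-GDP imply $\Pr_0(A_1)>\Phi(-1)>0.15$, a contradiction. Finally, $z\sim\sqrt{2\log(1/\alpha_2)}$. □

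### Power results

Fix $I,J,\epsilon$ and an alternative $Q$, and let $m_i/n\to\omega_i>0$. For row distributions $u=(u_1,\dots,u_I)$, put $\bar u=\sum_i\omega_iu_i$ and

$$\mathcal I(u)=\sum_i\omega_i\mathrm{KL}(u_i\|\bar u),\qquad\mathcal E=\min_u\Big\{\mathcal I(u)+\frac\epsilon2\sum_i\omega_i\|q_i-u_i\|_1\Big\}>0.$$

**Corollary 2.** *If $c<\mathcal E$, then $\Pr_Q(p^*\le e^{-cn})\to1$. If $c>\mathcal E$, every sequence of $\epsilon$-private tests with levels $e^{-cn}$ has power tending to zero under $Q$. Thus, for any fixed power in $(0,1)$, the optimal sample size is $(1+o(1))\log(1/\alpha)/\mathcal E$ as $\alpha\to0$, and $p^*$ attains it.*

*Proof.* Put $R=\min_z\{D_0(z)+\epsilon d(O,z)\}$. The law of large numbers and uniform continuity of mutual information give $R/n\to\mathcal E$ in probability.

If $c<\mathcal E$, take $a=c'n$ with $\max\{c,0\}<c'<\mathcal E$. Then $T_a(O)\ge R-a\to\infty$. With probability tending to one, $p^*\le100\kappa\ell(a)\le e^{-cn}$.

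If $c>\mathcal E$, inequality (6) holds with $a=cn-O(\log n)$. With probability tending to one, $R\le a$, and then a minimizer of $R$ is allowed in (4). Hence $T_a(O)=R-a\to-\infty$, and $\varphi(O)\le\psi_a(O)\to0$. □

For a comparison with RandChiDist, take a $2\times2$ table with equal row totals and rows $(\frac12+\theta,\frac12-\theta)$ and $(\frac12-\theta,\frac12+\theta)$. Suppose $0<\log\frac{1+2\theta}{1-2\theta}\le\epsilon$. The log-sum inequality gives

$$\mathcal I(u)\ge\sum_{i,j}\omega_iu_{ij}\log\frac{q_{ij}}{\bar q_j}\ge\mathcal I(q)-\frac\epsilon2\sum_i\omega_i\|q_i-u_i\|_1.$$

Therefore $\mathcal E=\mathcal I(q)$, which is at least $2\theta^2$ by Pinsker's inequality.

RandChiDist adds Laplace noise of scale $\Delta/\epsilon$, where $\Delta=4n/(n+2)$ for this table [4]. Since $\chi^2\ge0$, its critical value at level $\alpha<1/2$ is at least $(\Delta/\epsilon)\log(1/(2\alpha))$. Meanwhile $\chi^2/n\to4\theta^2$. As $\alpha\to0$, RandChiDist thus needs at least $(2-o(1))/\epsilon$ times as many samples as $p^*$. At $\epsilon=0.1$, the value shown in the power experiments of [4], this lower bound is 20.

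## Discussion

Theorem 2 uses no property of the data, the dimension or the null hypothesis. It does require the rejection probabilities of the tests on the given database. These are explicit for tests that compare a statistic plus Laplace noise with a fixed threshold, but may be expensive to compute for other tests.

The constant 100 makes the power guarantee empty at $\alpha=0.05$. It is informative at thresholds such as the genome-wide level $5\times10^{-8}$, where for $\epsilon\le1$ it costs about two decimal digits. The lower bounds use specially constructed null distributions. Particular problems can cost less, as the binomial case shows [16].

Theorem 3(b) holds uniformly in the sample size, but its constant is large and its exponent grows with the table size. We do not claim that this exponent is optimal, or that $p^*$ outperforms existing methods at conventional levels. All results concern one null hypothesis. Testing many markers still requires composition or private selection.

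## Conclusion

A nested family of $\epsilon$-private tests can be published as one p-value with the same $\epsilon$ and no loss of power, once the level is multiplied by a factor depending only on $\epsilon$. Under 1-GDP, the corresponding worst-case factor is $\exp(\Theta(\sqrt{\log(1/\alpha)}))$. For multinomial tables of fixed size with public row totals, one private p-value nearly matches every private test of independence and attains the optimal leading sample size as $\alpha\to0$.

Open problems include the exact constant in Theorem 2, an analogue for $(\epsilon,\delta)$-differential privacy, and a construction that needs only sampled decisions of the tests.
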